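\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newcommand{\bits}{\{0,1\}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Algorithmic statistics: strange models of normal objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite set containing a string $x$ is a strong model for $x$ if a short
total program computes it from $x$. A string is normal if strong models
explain it as well as arbitrary ones do. Milovanov proved that a strong
minimal sufficient statistic for a normal $n$-bit string is again normal,
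with the parameters multiplied by about $\sqrt n$. We determine how far
this heredity extends.

Our main result applies to every $n$-bit string $x$ and holds with
logarithmic accuracy. For a suitable simple permutation $\pi$, each prefix
of $\pi(x)$ has the same profile as $x$, apart from the trivial models due
to its length. Yet the prefix has no non-trivial strong model until the
total program is long enough to restore $x$. It follows that all strong
models for a string are normal if and only if the string is stochastic or,
up to a simple re-encoding, antistochastic.

We also find the price of heredity. For $\lambda\ge\log n$, a
$\lambda$-strong model with optimality deficiency at most $d$ for a
$\lambda$-normal string is
$(d+O(\lambda),\,O(\lambda+\sqrt{\lambda d}))$-normal. For $d$ between
$5\lambda$ and a constant fraction of $n$, our examples show that, up to
logarithmic terms, the first parameter must be at least $d$ and the second
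must be $\Omega(\sqrt{\lambda d})$. Each lower bound holds even if the
other parameter is allowed to be a small constant fraction of $n$.
\end{abstract}

\section{Introduction}

We first fix the terminology; see \cite{suv,vs} for background. Strings
are binary, $l(x)$ is the length of $x$, and logarithms are to base $2$.
The parameters $n$ and $k$ are assumed to be large. The letter $c$ denotes
a large absolute constant, possibly different in different statements, and
we ignore the rounding of $c\log n$. Constants in $O(\cdot)$ are absolute.

\subsection{Plain and total complexity}

Fix a universal decompressor. The \emph{conditional complexity}
$C(y\cnd x)$ is the least length of a program that outputs $y$ on input
$x$. With empty input we get $C(y)$. If the program must halt on all
inputs, we get the \emph{total conditional complexity} $CT(y\cnd x)$.
Finite sets of strings are identified with strings by a computable
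bijection $A\mapsto[A]$, and $[A]$ is called the \emph{code} of $A$. We
use the Kolmogorov--Levin symmetry of information:
$C(x,y)=C(x)+C(y\cnd x)+O(\log C(x,y))$.

\subsection{Models and profiles}

A \emph{model} for $x$ is a finite set $A\ni x$. It is an
\emph{$(a,b)$-model} if $C(A)\le a$ and $|A|\le2^b$. The \emph{profile}
$P_x$ consists of the pairs $(a,b)$ of natural numbers for which $x$ has
an $(a,b)$-model. Two sets of pairs are \emph{$\gamma$-close} if their
Hausdorff distance is at most $\gamma$. The \emph{optimality deficiency}
of a model is
$$
\delta(x\cnd A)=C(A)+\log|A|-C(x).
$$
A model with small deficiency is a \emph{sufficient statistic}. Following
\cite{nkv,mil}, we call $A$ a \emph{$(\delta,\eps,D)$-minimal sufficient
statistic} (MSS) if $\delta(x\cnd A)\le\eps$ and every model $B$ for $x$
with $C(B)<C(A)-\delta$ has $\delta(x\cnd B)\ge\eps+D\log C(x)$.

A \emph{cylinder} is the set of all strings of a given length with a given
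prefix. Cylinders and the singleton $\{x\}$ show that the profile of an
$n$-bit string contains, with accuracy $O(\log n)$, all pairs with
$a+b\ge n$ or $a\ge C(x)$. We regard models with such parameters as
\emph{trivial}. A string that has only trivial models is
\emph{antistochastic} \cite{anti}. A string that has a sufficient
statistic of negligible complexity is \emph{stochastic}. All intermediate
shapes of the profile occur as well \cite{vv}.

We will often build models by the following device of Vereshchagin and
Vit\'anyi \cite{vv}.

\begin{lemma}[Proved in Appendix]\label{portions}
Let $\gamma\ge\log(\alpha+\beta+2)$. Suppose that an algorithm described
by $\gamma$ bits enumerates at most $2^{\alpha+\beta}$ strings in at most
$2^\alpha$ portions, each given as a finite list. Then each of these
strings has an $(\alpha+O(\gamma),\beta)$-model.
\end{lemma}

\subsection{Strong models and normal strings}

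Every profile is realized by the universal models of \cite{gtv,vv}, which
carry information about the halting problem rather than about the data. To
exclude such explanations, Vereshchagin \cite{nkv} required that a model
be obtained from the data by a total program.

\begin{definition}
A model $A$ for $x$ is \emph{$\eps$-strong} if $CT(A\cnd x)\le\eps$. A
string $x$ is \emph{$(\eps,\delta)$-normal} if for every $(a,b)\in P_x$ it
has an $\eps$-strong $(a+\delta,b+\delta)$-model. We write
\emph{$\eps$-normal} for $(\eps,\eps)$-normal. A model is called normal if
its code is.
\end{definition}

Informally, we call a string \emph{strange} if it is far from normal. The
first strange strings were constructed in \cite{nkv}. Normality does not
depend on the encoding of an object:

\begin{lemma}[Proved in Appendix]\label{transfer}
Let $CT(w\cnd w')\le\gamma$ and $CT(w'\cnd w)\le\gamma$, where
$\gamma\ge1$. If $w$ is $(\eps,\delta)$-normal, then $w'$ is
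$(\eps+O(\gamma),\delta+O(\gamma))$-normal.
\end{lemma}

\subsection{How far is normality inherited?}

Answering a question from \cite{nkv}, Milovanov proved the following.

\begin{theorem}[\cite{mil}; see also {\cite[Section 7.7]{vs}}]\label{old}
For some constant $D$, if $\eps\le\sqrt n/2$ and $A$ is an $\eps$-strong
$(\delta,\eps,D)$-MSS for an $\eps$-normal string of length $n$, then
$[A]$ is $O((\eps+\delta+\log n)\sqrt n)$-normal.
\end{theorem}

We know of no earlier lower bound for this theorem. One could hope that,
at least for a rich class of normal strings, \emph{all} strong models are
normal. Strange strings would then be artifacts of special constructions,
which simple processing of such data never produces.

Our main result (Theorem~\ref{main}) says the opposite. Every string has
fingerprints, computed by total programs of length $O(\log n)$, that keep
its profile and lose its strong models. We find, within $O(\log n)$, the
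program length at which the strong models come back. As a consequence, the
profile of $x$ alone determines how strange a strong model for $x$ can be
(Theorem~\ref{formula}). Only the two extreme shapes of the profile,
stochastic and antistochastic, avoid strange strong models.

We then separate two quantities that are both called $\eps$ in
Theorem~\ref{old}. Let $x$ be $\lambda$-normal and let $A$ be
$\lambda$-strong with deficiency $d$, where $\lambda\ge\log n$. For which
$\eps,\delta$ must $[A]$ be $(\eps,\delta)$-normal? Up to logarithmic
terms the answer is as follows.
\begin{itemize}
\item For $d\le n/8$ one needs $\eps\ge d$, even if $A$ is minimal and
$\delta$ is as large as $n/16$ (Theorem~\ref{first}).
\item For $5\lambda\le d\le n/8$ one needs
$\delta=\Omega(\sqrt{\lambda d})$, even if $\eps$ is as large as $n/3$
(Theorem~\ref{second}). Here $A$ is not required to be minimal.
\item The values $\eps=d+O(\lambda)$ and
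$\delta=O(\lambda+\sqrt{\lambda d})$ always suffice
(Theorem~\ref{upper}). So both lower bounds are attained simultaneously.
\end{itemize}

The use of polynomially many random hash functions, with separate
treatment of the few strings on which they fail, comes from Muchnik's
theorem on conditional codes \cite{muchnik,mrs}. The difficulty in our
setting is that a total program can contain the hash functions and be
tailored to them. Lemma~\ref{circuit} is the new tool that deals with
this.

\section{Fingerprints without strong models}\label{fingerprints}

Let $\tau_x(N)=\min\{a\mid(a,N)\in P_x\}$ be the cost of placing $x$ in a
set of size at most $2^N$. For $N\le n=l(x)$, cylinders give
$\tau_x(N)\le n-N+O(\log n)$.

\begin{theorem}\label{main}
Given $n$, one can compute $L=n^6$ permutations $\pi_1,\dots,\pi_L$ of
$\bits^n$ with the following property. For every $x\in\bits^n$, for all
but an $O(1/n)$ fraction of the indices $s$, and for all $N\le n$, the
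$N$-bit prefix $w$ of $\pi_s(x)$ satisfies:

1) $P_w$ is $O(\log n)$-close to $P_x\cup\{(a,b)\mid a+b\ge N\}$.

2) Every $(\tau_x(N)-c\log n)$-strong model $M$ for $w$ is trivial:
$$
C(M)\ge C(x)-c\log n\quad\text{or}\quad C(M)+\log|M|\ge N-c\log n.
$$

3) $CT(x\cnd w)\le\tau_x(N)+O(\log n)$. If $x$ is $(\eps,\delta)$-normal,
then $w$ is $(\tau_x(N)+\eps+O(\log n),\,\delta+O(\log n))$-normal.
\end{theorem}

We need a combinatorial lemma. For given permutations and a given $N$, let
$f_s(x)$ be the $N$-bit prefix of $\pi_s(x)$; we call it a
\emph{fingerprint} of $x$. A set $T\subseteq\bits^N$ is \emph{sparse} if
$|T|\le2^N/(6L)$. It \emph{captures} $x$ if $f_s(x)\in T$ for at least
$n^2$ indices $s$. A \emph{circuit of size $m$} is a sequence of $m$
subsets of $\bits^N$ in which every term is a singleton or the union of
two earlier terms.

\begin{lemma}\label{circuit}
Given $n$, one can compute permutations $\pi_1,\dots,\pi_L$ such that for
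all $N\le n$ and $m\ge1$, the sparse terms of any circuit of size $m$
capture fewer than $m$ strings altogether.
\end{lemma}

\begin{proof}
Only $m\le2^n$ matters, so the property is decidable. It suffices to show
that independent uniformly random permutations have it with positive
probability.

Fix $N$ and $m$. A violation is witnessed by a circuit, $m$ distinct
strings, and, for each of these strings, a sparse term and $n^2$ indices
for which its fingerprint falls into that term. There are at most
$(2^N+m^2)^m\le2^{(2n+1)m}$ circuits, $2^{2nm}$ choices of the strings and
their terms, and $L^{n^2m}$ choices of the indices.

Fix these data. Suppose that an index $s$ was chosen for $j$ strings. Then
$\pi_s$ must send each of them into a prescribed set of size at most
$2^n/(6L)$. The probability of this is at most
$$
\frac{(2^n/(6L))^j}{2^n(2^n-1)\cdots(2^n-j+1)}\le\Bigl(\frac e{6L}\Bigr)^j,
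$$
since the geometric mean of the factors in the denominator is at least
$((2^n)!)^{2^{-n}}\ge2^n/e$. The permutations are independent, and the
numbers $j$ add up to $n^2m$. So a violation with the given $N,m$ has
probability at most
$2^{(4n+1)m}(e/6)^{n^2m}\le2^{(4n+1-n^2)m}$. The sum over $N$ and $m$ is
less than $1$.
\end{proof}

Building a set from its elements, we obtain in particular that
\begin{equation}\label{few}
\text{a sparse set $T$ captures at most $2|T|$ strings.}
\end{equation}
The lemma gives more, because a set that has been built once can be reused
at the same cost as a single point.

\begin{proof}[Proof of Theorem~\ref{main}]
Take the permutations from Lemma~\ref{circuit}. Fix $x$ and $N$, and put
$Y=\bits^N$. We will find $O(n^2)$ subsets of $Y$, none of which captures
$x$, such that items 1--3 hold whenever $w=f_s(x)$ avoids them all. Each
of these sets excludes fewer than $n^2$ indices. So $O(n^5)$ of the $n^6$
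indices are excluded for all $N$ together.

\emph{Item 1.} The image under $f_s$ of the $n$-bit part of an
$(a,b)$-model for $x$ is an $(a+O(\log n),b)$-model for $w$. Pairs with
$a+b\ge N$ are provided by cylinders.

Conversely, let $a+b\le N-8\log n$, and let $T$ consist of all $v\in Y$
that have an $(a,b)$-model. Then $|T|\le2^{a+b+1}$, so $T$ is sparse and
captures at most $2^{a+b+2}$ strings. By enumerating the sets of
complexity at most $a$, we obtain these strings in at most $2^{a+1}$
portions. By Lemma~\ref{portions}, if $T$ captures $x$, then
$(a+O(\log n),b)\in P_x$. If it does not, we require $w\notin T$, that is,
$(a,b)\notin P_w$. Thus
\begin{equation}\label{back}
(a,b)\in P_w\ \Longrightarrow\ a+b>N-8\log n\ \text{ or }\
(a+O(\log n),b)\in P_x.
\end{equation}

\emph{Item 2.} Put $\eta=\tau_x(N)-c\log n$ and $a=C(x)-c\log n$. Both
numbers are at most $n$. If either is negative, there is nothing to prove.
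We describe a process that depends only on $n,N,\eta,a$. It runs all
programs in parallel and handles events of two kinds, one at a time.
\begin{itemize}
\item A program $q$ of length at most $\eta$ is found to halt on all
inputs from $Y$. Then a new \emph{phase} begins. There are fewer than
$2^{\eta+1}$ phases.
\item A program of length $i\le a$ prints a set $M$ with
$i+\log|M|\le N-8\log n$. Then $M$ becomes \emph{marked}. Fewer than
$2^{a+1}$ sets are marked, and their total size is at most
$(n+1)2^N/n^8\le2^N/(6L)$.
\end{itemize}
The current \emph{trace} of a finite set $M$, marked or not, is
$$
\{v\in M\cap Y\mid q(v)=[M]\text{ for one of the programs $q$ found so far}\}.
$$
There are finitely many non-empty traces, and the process knows them. They
change only when a phase begins, and then the sum of their sizes grows by
at most $2^N$.

Let $T$ be the union of the current traces of the marked sets. This set
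grows with time and is always sparse. Its final value $T_\infty$ contains
every $v\in Y$ that has an $\eta$-strong model $M$ with $C(M)\le a$ and
$C(M)+\log|M|\le N-8\log n$. So it suffices to prove that $T_\infty$ does
not capture $x$. For this purpose the process \emph{discards} some $n$-bit
strings and \emph{lists} some others.

\emph{Discarding.} At the beginning of a phase, after the traces are
updated, let $R$ be the current value of $T$. Repeat the following step as
long as possible: find $g\ge0$ non-empty traces, of any sets, whose union
with $R$ is sparse and captures more than $2g$ strings not discarded
before; discard those strings. Every step discards something, so the loop
ends.

Let $Z$ be the set of strings discarded in all phases. All the capturing
sets used for them are terms of one circuit. This circuit starts with the
$2^N$ singletons. For each phase it uses at most $2^N$ unions to update
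the traces and at most $2^N$ unions to build $R$. For each step it uses at
most $g$ further unions. Its size is therefore at most
$2^{N+\eta+3}+|Z|/2$, and Lemma~\ref{circuit} gives $|Z|<2^{N+\eta+4}$.

The discarded strings come in one portion per phase. By
Lemma~\ref{portions}, each of them has an $(\eta+O(\log n),N)$-model. The
hidden constant does not depend on $c$. So for large $c$ the string $x$ is
never discarded.

\emph{Listing.} Whenever a set is marked during a phase, list all strings
that are captured by the current $T$ and have not been discarded. Suppose
that $g$ sets are marked during a phase. The last value of $T$ in this
phase is sparse, and it is the union of $R$ and at most $g$ non-empty
traces. Since the discarding loop has ended, it captures at most $2g$
undiscarded strings. Hence fewer than $2^{a+2}$ strings are listed in all
phases, and each of them has complexity at most $a+O(\log n)$. So for
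large $c$ the string $x$ is never listed.

Every string captured by $T_\infty$ is discarded or listed. (If no set is
marked in the last phase, use the case $g=0$ of the loop. If there are no
phases, $T_\infty$ is empty.) Thus $T_\infty$ does not capture $x$.

\emph{Item 3.} Here we use a standard argument, compare \cite{mrs}. Let
$B_0$ be the $n$-bit part of a $(\tau_x(N),N)$-model for $x$. Given $B_i$,
let $H_i$ consist of all $v\in Y$ that have more than $6L^2$ preimages in
$B_i$ under some $f_s$. Then $|H_i|\le|B_i|/(6L)$, so $H_i$ is sparse. Let
$B_{i+1}$ consist of the elements of $B_i$ captured by $H_i$. By
\eqref{few}, $|B_{i+1}|\le|B_i|/2$. Hence $x\in B_i\setminus B_{i+1}$ for
some $i\le N$, and we require $w\notin H_i$.

Now $x$ is one of at most $6L^2$ preimages of $w$ in $B_i$. A program that
contains a description of $B_0$, the numbers $n,N,i,s$ and the index of
$x$ among these preimages maps $w$ to $x$. We make it total by returning
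the empty string when the required preimage does not exist.

Finally, let $x$ be $(\eps,\delta)$-normal and let $(a,b)\in P_w$. In the
first case of \eqref{back}, use a cylinder. In the second case, restore
$x$ from $w$, compute its $\eps$-strong
$(a+\delta+O(\log n),b+\delta)$-model, and take the image under $f_s$.
\end{proof}

\begin{remark}\label{fibre}
A fingerprint can be viewed as a model. The set $A=f_s^{-1}(w)$ is an
$O(\log n)$-strong model for $x$ of size $2^{n-N}$, and both
$CT(A\cnd w)$ and $CT(w\cnd A)$ are $O(\log n)$. By Lemma~\ref{transfer},
$[A]$ and $w$ are normal with the same parameters up to $O(\log n)$.
\end{remark}

\section{Strings whose strong models are all normal}

Let $l(x)=n$ and $c\log n\le\eps\le n$. Put
$h_x(\eps)=\min\{b\mid(\eps,b)\in P_x\}$; this number is at most $n$.

\begin{definition}
Let $\Phi_x(\eps)$ be the least integer $\delta\ge0$ such that every
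$(a,b)\in P_x$ satisfies
$$
a+\delta\ge C(x)\quad\text{or}\quad a+b+2\delta\ge h_x(\eps).
$$
\end{definition}

Thus $\Phi_x(\eps)$ measures how far $P_x$ extends beyond the profile of
an antistochastic string of length $h_x(\eps)$ and complexity $C(x)$. It
turns out to be the accuracy of normality of the worst strong model for
$x$.

\begin{theorem}\label{formula}
Let $l(x)=n$, $c\log n\le\eps\le n$ and $\Phi=\Phi_x(\eps)$.

1) There is an $O(\log n)$-strong model for $x$ whose code can be
$(\eps-c\log n,\delta)$-normal only if $\delta\ge\Phi-O(\log n)$.

2) For $\lambda\ge\log n$, the code of every $\lambda$-strong model for
$x$ is $(\eps+O(\lambda),\,\Phi+\eps+O(\lambda))$-normal.
\end{theorem}

\begin{proof}
Write $h=h_x(\eps)$.

1) We may assume that $\Phi>0$, and then $h\ge1$. Apply
Theorem~\ref{main} with $N=h-1$, so that $\tau_x(N)>\eps$, and take the
model from Remark~\ref{fibre}. Suppose that its code is
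$(\eps-c\log n,\delta)$-normal. Then for every $(a,b)\in P_x$ the
fingerprint has an $(a+\delta+O(\log n),b+\delta+O(\log n))$-model to
which item~2 of Theorem~\ref{main} applies, provided the present $c$ is
large enough. So $a+\delta\ge C(x)-O(\log n)$ or
$a+b+2\delta\ge h-O(\log n)$. This means that $\Phi\le\delta+O(\log n)$.

2) Let the code be $w=p(x)$, where $p$ is total and $l(p)\le\lambda$. Let
$B$ be an $(\eps,h)$-model for $x$. Put
$$
r=\lfloor\log|B\cap p^{-1}(w)|\rfloor,\qquad
W=\{v\mid2^r\le|B\cap p^{-1}(v)|<2^{r+1}\}.
$$
Then $W$ is an $(\eps+O(\lambda),h-r)$-model for $w$. If $M$ is any
$(a,b)$-model for $w$, then $B\cap p^{-1}(M\cap W)$ is an
$(a+\eps+O(\lambda),b+r+1)$-model for $x$. By the definition of $\Phi$,
$$
C(x)\le a+\eps+\Phi+O(\lambda)\quad\text{or}\quad
h-r\le a+b+\eps+2\Phi+O(\lambda).
$$
In the first case $\{w\}$ is the required strong model. In the second
case cut $W$ into consecutive pieces of size
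$2^{\min\{b+\Phi+\eps,\,n\}}$, the last one possibly smaller. There are at
most $2^{a+\Phi+O(\lambda)}$ pieces. The one containing $w$ is
$(\eps+O(\lambda))$-strong and has complexity at most
$a+\Phi+\eps+O(\lambda)$.
\end{proof}

For negligible $\eps$ and $\lambda$ the two bounds agree: all strong
models for $x$ are normal exactly when $\Phi_x(\eps)$ is negligible. In
that case the index of $x$ in $B$ is an antistochastic string of length
$h$, and total programs of length $\eps+O(\log n)$ convert it to $x$ and
back. Stochastic strings are the case $h\approx C(x)$.

\begin{example}
The normal string of \cite[Section 3]{mil} has length $4k$. It consists of
an antistochastic string of length $2k$ and complexity $k$, followed by
$2k$ random bits. For $\eps=O(\log k)$ it has
$\Phi_x(\eps)=k/2+O(\log k)$. So one of its $O(\log k)$-strong models
fails to be normal by a linear margin.
\end{example}

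\section{Normal strings with a strange minimal statistic}

We now show that the deficiency of a model must be paid for, bit for bit,
in the length of the total programs. This happens under the assumptions of
Theorem~\ref{old}, with all other parameters logarithmic.

\begin{theorem}\label{first}
For every large $k$ there is an $O(\log k)$-normal string $x$ of length
$4k$ such that, whenever $c\log k\le d\le k/2$, some $O(\log k)$-strong
model $A$ for $x$ satisfies:

1) $\delta(x\cnd A)=d+O(\log k)$.

2) Every model $B$ for $x$ with $C(B)\le C(A)-c\log k$ has
$\delta(x\cnd B)\ge k-O(\log k)$. In particular, for any fixed $D$ and
large $k$, $A$ is a $(c\log k,\,d+O(\log k),\,D)$-MSS.

3) $[A]$ is not $(d-c\log k,\ k/4-c\log k)$-normal.
\end{theorem}

Here and in the next section, $u$ denotes the number of halting programs
of length less than $k$, written with $k$ bits. From $u$ one can compute
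all objects of complexity less than $k$, so $C(u)=k+O(1)$. The next lemma
is a form of the known link between models and running times
\cite[Sections 4 and 5]{vs}.

\begin{lemma}[Proved in Appendix]\label{late}
There is a constant $c_0$ such that for $k\le n\le4k$ one can compute from
$u$ and $n$ a set $E$, containing at most $1/16$ of the cylinder
$u\bits^{n-k}$, with the following property. If $x$ is in this cylinder,
$x\notin E$, and $B$ is a model for $x$ with
$C(B)+\log|B|\le n-c_0\log n$, then
$$
C(u\cnd B)=O(\log k)\quad\text{and}\quad
C(B)\ge k+C(B\cnd u)-O(\log k).
$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{first}]
Take $E$ for $n=4k$. Let $y$ be the first $k$-bit string such that $E$
contains at most $1/16$ of $uy\bits^{2k}$. The sets $B$ with
$$
C(B\cnd u)<k\quad\text{and}\quad C(B\cnd u)+\log|B|\le2k-2\log k
$$
have at most $2^{2k}/k$ elements altogether. Let $x$ be the first string
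of $uy\bits^{2k}$ outside these sets and $E$. It is computable from $u$
and the number of programs of length less than $k$ that halt on $u$. So
$C(x)\le2k+O(\log k)$.

By Lemma~\ref{late}, every $(a,b)\in P_x$ satisfies, up to $O(\log k)$,
one of the conditions
$$
\text{(i) }a+b\ge4k,\qquad
\text{(ii) }a\ge k\text{ and }a+b\ge3k,\qquad
\text{(iii) }a\ge2k.
$$
In particular $C(x)=2k+O(\log k)$. Since $y$ is computable from $u$, the
$j$-bit prefix of $x$ has complexity at most
$$
\min\{j,\ \max\{k,j-k\},\ 2k\}+O(\log k).
$$
In each of the three cases, the cylinder with $j=\max\{4k-b,0\}$ is
therefore an $(a+O(\log k),b)$-model. Thus $x$ is $O(\log k)$-normal.

Put $N=4k-d$. Conditions (i)--(iii) give $\tau_x(N)\ge d-O(\log k)$. Take
$w$ from Theorem~\ref{main} and $A$ from Remark~\ref{fibre}. Item~1 of
that theorem, applied to singletons, gives $C(w)=2k+O(\log k)$. Hence
$C(A)=2k+O(\log k)$, and $|A|=2^d$ gives item~1. A model $B$ as in item~2
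cannot satisfy (iii), so $C(B)+\log|B|\ge3k-O(\log k)$. This gives item~2.

The image of $uy\bits^{2k}$ is a $(k+O(\log k),2k)$-model for $w$. Suppose
that $[A]$ is $(d-c\log k,\delta)$-normal. By Remark~\ref{fibre} and
item~2 of Theorem~\ref{main}, up to $O(\log k)$ we have $k+\delta\ge2k$ or
$3k+2\delta\ge4k-d$. In both cases $\delta\ge k/4-O(\log k)$.
\end{proof}

\section{A square-root loss}

In the last example, normality returns when the total programs are
slightly longer than $d$ (item~3 of Theorem~\ref{main}). The next example
has a smaller defect, but even programs of linear length cannot repair it.

\begin{theorem}\label{second}
Let $k,m,\lambda$ be positive integers with $5m^2\lambda\le k$ and
$m\lambda\ge c\log k$. There are a string $x$ of length between $k$ and
$3k$ and an $O(\log k)$-strong model $A$ for $x$ such that:

1) $x$ is $(O(\log k),\,\lambda+O(\log k))$-normal.

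2) $\delta(x\cnd A)=5m^2\lambda+O(\log k)$.

3) $[A]$ is not $(k-c\log k,\ m\lambda-c\log k)$-normal.
\end{theorem}

With $d=5m^2\lambda$, the defect is $m\lambda=\sqrt{\lambda d/5}$. In
particular, an $O(\log n)$-strong model for an $O(\log n)$-normal string
can have a defect of order $\sqrt{n\log n}$ against programs of linear
length.

The idea is to hide a strange string $uv$ in a longer string
$uy_1\dots y_mv$. Each block $y_j$ is longer than $v$, but adds only
$\lambda$ bits to the description. So revealing one more block gains more
than any hidden structure of $v$ can give. To make $uv$ strange we use a
set that meets all small strong models in few points, as in \cite{nkv}
(see also \cite[Theorem 8.2]{ban}).

\begin{proof}
Put $\Delta=m\lambda$, $N=k+4\Delta$ and $n=N+5m\Delta\le3k$. Take $E$
from Lemma~\ref{late}. All algorithms below know $k,m,\lambda$, which
costs $O(\log k)$ bits.

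\emph{Step 1: A hidden set.} Let $\eta=k-c_1\log k$ for a large constant
$c_1$. Consider the programs of length at most $\eta$ that halt on all
$N$-bit inputs. Let $\mathcal F$ be the family of the sets they output on
these inputs; then $|\mathcal F|\le2^{2n}$. The time at which a parallel
search finds the last such program is determined by the number of these
programs. So this time has complexity less than $k$, and we can compute an
upper bound for it from $u$. Hence $\mathcal F$ is computable from $u$.

There is a set $S\subseteq\bits^{4\Delta}$ of size $2^\Delta$ such that:
\begin{itemize}
\item[(a)] $E$ contains at most $1/4$ of
$X_0=\{uyv\mid l(y)=5m\Delta,\ v\in S\}$;
\item[(b)] every $M\in\mathcal F$ with $|M|\le2^{2\Delta}$ contains fewer
than $3n$ strings $uv$ with $v\in S$.
\end{itemize}
Indeed, for a uniformly random $S$, (a) fails with probability at most
$1/4$ by Markov's inequality, and (b) fails with probability at most
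$2^{2n}(2^{2\Delta}\cdot2^{-3\Delta})^{3n}\le2^{-n}$. Take the first
suitable $S$. It is computable from $u$.

\emph{Step 2: The string $x$.} We choose blocks $y_1,\dots,y_m$ of length
$5\Delta$ in turn. Let $X_j$ consist of the strings in $X_0$ that begin
with $uy_1\dots y_j$. Let $l_j=5\Delta(m-j)+4\Delta$ be the number of bits
after this prefix. Note that $|X_{j-1}|=2^{l_j+2\Delta}$.

Put $E_0=E$. Obtain $E_j$ from $E_{j-1}$ by adding the elements of all
sets $B$ with $C(B\cnd u)<j\lambda$ and $|B|\le2^{l_j}$. This adds at most
$2^{\Delta+l_j}=2^{-\Delta}|X_{j-1}|$ strings. Let $y_j$ be the first
block that minimizes $|E_j\cap X_j|$. By induction, $E_m$ contains a
fraction at most $1/4+m2^{-\Delta}\le1/2$ of $X_m$. So there is $v\in S$
with
$$
x=uy_1\dots y_mv\notin E_m\quad\text{and}\quad C(v\cnd u)\ge\Delta-1.
$$
Take the first such $v$.

From $u$, $j$ and the number of programs of length less than $j\lambda$
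that halt on $u$, we can compute $y_1,\dots,y_j$. For $j=m$ we can also
compute $v$. Together with symmetry of information this gives
\begin{gather}
C(uy_1\dots y_j)\le k+j\lambda+O(\log k),\label{prefix}\\
C(x)=k+\Delta+O(\log k),\qquad C(uv)=k+\Delta+O(\log k).\label{whole}
\end{gather}

\emph{Step 3: $x$ is normal.} Let $B$ be a model for $x$. If
$C(B)+\log|B|>n-c_0\log n$, replace it by a cylinder. Otherwise
$C(B)\ge k+C(B\cnd u)-O(\log k)$ by Lemma~\ref{late}. If
$C(B\cnd u)\ge\Delta$, replace $B$ by $\{x\}$, using \eqref{whole}. In the
remaining case $(j-1)\lambda\le C(B\cnd u)<j\lambda$ for some $j\le m$.
Since $x\notin E_j$, we have $|B|>2^{l_j}$. The cylinder with prefix
$uy_1\dots y_j$ is then smaller than $B$, and by \eqref{prefix} its
complexity is at most $C(B)+\lambda+O(\log k)$. All these replacements are
$O(\log k)$-strong.

\emph{Step 4: The model $A$.} Let $A=\{uyv\mid l(y)=5m\Delta\}$. This
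model is $O(\log k)$-strong, and item~2 follows from \eqref{whole}. By
Lemma~\ref{transfer} it remains to show that if $w=uv$ is
$(\eta,\delta)$-normal, then $\delta\ge\Delta-O(\log k)$.

The set $uS$ is a $(k+O(\log k),\Delta)$-model for $w$. So $w$ has an
$\eta$-strong $(k+\delta+O(\log k),\Delta+\delta)$-model $M$, and
$M\in\mathcal F$. We may assume that $C(M)\le k+\Delta$ and
$|M|\le2^{2\Delta}$, since otherwise we are done. Insert all strings of
length $5m\Delta$ after the $k$th bit of every $N$-bit element of $M$. We
obtain a model $B$ for $x$ with
$$
C(B)+\log|B|\le n-\Delta+O(\log k)\le n-c_0\log n.
$$
By Lemma~\ref{late}, $C(u\cnd M)=O(\log k)$. By (b),
$C(v\cnd M,u)=O(\log k)$. Hence
$C(M)\ge C(w)-O(\log k)\ge k+\Delta-O(\log k)$, and so
$\delta\ge\Delta-O(\log k)$.
\end{proof}

\section{Heredity with optimal parameters}

Finally we show that Theorem~\ref{first} is tight up to a logarithmic term
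in the program length, and Theorem~\ref{second} up to a constant factor in
the accuracy when $\lambda\ge\log n$.

\begin{theorem}\label{upper}
Let $\lambda\ge\log n$ and $d\ge0$. Let $x$ be a $\lambda$-normal string
of length $n$, and let $A$ be a $\lambda$-strong model for $x$ with
$\delta(x\cnd A)\le d$. Then $[A]$ is
$(d+O(\lambda),\ O(\lambda+\sqrt{\lambda d}))$-normal.
\end{theorem}

No minimality is assumed. With $\lambda=d=\eps+\log n$ the theorem covers
the situation of Theorem~\ref{old}, without the factor $\sqrt n$.

We start with some notation. Let $w=[A]=p(x)$, where $p$ is total and
$l(p)\le\lambda$. We may assume that $\lambda\le n$, since otherwise
$C(w)=O(\lambda)$ and the model $\{w\}$ suffices. For a string $v$, let
$X_v$ consist of all $x'\in\bits^n$ such that $p(x')=v$ and $x'$ belongs
to the set with code $v$. These sets are disjoint, and
$x\in X_w\subseteq A$. Put
$$
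r=\lfloor\log|X_w|\rfloor,\qquad W=\{v\mid2^r\le|X_v|<2^{r+1}\}.
$$
Then $w\in W$, $|W|\le2^n$ and $C(W)=O(\lambda)$. The bound on the
deficiency gives
\begin{equation}\label{typical}
C(x\cnd w)\ge C(x)-C(w)-O(\log n)\ge r-d-O(\log n).
\end{equation}
Fix $(a,b)\in P_w$. We may assume that $a\le C(w)=O(n)$ and $b\le n$,
since otherwise $\{w\}$ or $W$ is the required strong model. The next
lemma gives a good strong model for $w$ or a much smaller model for $x$.

\begin{lemma}\label{step}
Let $a\le\alpha\le n^2$, $0\le t\le r$ and $(\alpha,b+r-t)\in P_x$. Then
there is $t'$ with $0\le t'\le\min\{r,d+O(\lambda)\}$ such that:

1) $(\alpha+O(\lambda),\,b+r-t')\in P_x$.

2) $w$ has a $(d+O(\lambda))$-strong
$(\alpha+O(\lambda),\ b+\max\{t'-t,0\}+O(\lambda))$-model.
\end{lemma}

\begin{proof}
Put $\beta=b+r-t+\lambda$. By normality, some total program $q$ of length
at most $\lambda$ maps $x$ to an $(\alpha+\lambda,\beta)$-model for $x$.
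As in \cite{nkv,mil}, we pass to a partition. The \emph{cell} of a set $B$
with $|B|\le2^\beta$ is $\{x'\in B\cap\bits^n\mid q(x')=[B]\}$. We consider
only non-empty cells. They are disjoint, and their list is computable from
$q,n,\beta$.

Enumerate the cells $Z_1,Z_2,\dots$ of the sets of complexity at most
$\alpha+\lambda$. There are fewer than $J=2^{\alpha+\lambda+1}$ of them,
and their union $U$ contains $x$. Put
$t'=r-\lfloor\log|U\cap X_w|\rfloor$; then $0\le t'\le r$. Given $w$ and
$O(\lambda)$ bits, we can enumerate $U\cap X_w$. So
$C(x\cnd w)\le r-t'+O(\lambda)$, and \eqref{typical} gives
$t'\le d+O(\lambda)$.

1) Along with the $Z_i$, enumerate all sets of complexity at most $a$ and
size at most $2^b$. For every $v\in W$ covered by such a set, output the
first $2^{r-t'+1}$ elements of $U\cap X_v$ as they become known. The
string $x$ is output. At most $2^{a+b+r-t'+2}$ strings are output in all,
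in at most $2^{a+1}+J$ portions. Apply Lemma~\ref{portions}.

2) For each $v\in W$ choose $K=2^{t'+1}(2n+2)$ \emph{samples} from $X_v$,
uniformly and independently. For a cell $Z$, let $\Gamma(Z)$ be the set of
all $v\in W$ that have a sample in $Z$. Its size is a sum of independent
indicators, with expectation at most $\mu=K2^{\beta-r}$. By the Chernoff
bound, $\Pr[\,|\Gamma(Z)|\ge\rho\,]\le2^{-\rho}$ for $\rho\ge6\mu$. There
are at most $2^n$ cells, so with probability at least $3/4$
\begin{equation}\label{gamma}
|\Gamma(Z)|\le6\mu+n+2\quad\text{for all cells }Z.
\end{equation}

Consider a sequence of $J$ cells, with repetitions allowed. Say that it
\emph{misses} $v\in W$ if some initial segment covers at least $2^{r-t'}$
elements of $X_v$, but the shortest such segment covers no sample of $v$.
For a fixed sequence these events are independent for different $v$, and
each has probability at most $(1-2^{-t'-1})^K\le2^{-2n-2}$. Hence the
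probability that some sequence misses $J$ elements of $W$ is at most
$2^{nJ}\cdot2^{nJ}\cdot2^{-(2n+2)J}\le1/4$.

Fix the first table of samples for which \eqref{gamma} holds and every
sequence misses fewer than $J$ elements. It is found by exhaustive search,
so it has complexity $O(\lambda)$. The elements missed by
$Z_1,Z_2,\dots$ can be enumerated. There are fewer than $J$ of them, as we
see by repeating the last cell. So if $w$ is missed, then
$C(w)\le\alpha+O(\lambda)$, and $\{w\}$ is the required model.

Otherwise some sample of $w$ lies in some $Z_i$. Then $\Gamma(Z_i)$ is a
model for $w$ of complexity at most $\alpha+O(\lambda)$, and it has the
required size by \eqref{gamma}. Given the number of this sample, a program
can look up the sample of its input, find the cell $Z$ containing it, and
output $\Gamma(Z)$. It outputs the empty set if the input is outside $W$
or there is no such cell. This program is total, and its length is
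$\log K+O(\lambda)\le d+O(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Like the proof of Theorem~\ref{old} in \cite{mil}, we improve a model
until the gain becomes small. Put $\Delta=\lambda+\sqrt{\lambda d}$. If
$M$ is an $(a,b)$-model for $w$, then $\bigcup_{v\in M\cap W}X_v$ contains
$x$ and has at most $2^{b+r+1}$ elements. Taking the half that contains
$x$, we see that Lemma~\ref{step} applies with $t=0$ and
$\alpha=a+O(\lambda)$.

As long as the lemma returns $t'>t+\Delta$, use item~1 to apply it again,
with $t'$ in place of $t$ and with $\alpha$ increased by $O(\lambda)$.
Since $t'\le\min\{n,d+O(\lambda)\}$, there are $O(1+\min\{n,d\}/\Delta)$
applications. So $\alpha$ stays $O(n)$, as the lemma requires, and at the
end
$$
\alpha\le a+O(\lambda+\lambda d/\Delta)=a+O(\Delta).
$$
In the last application $t'-t\le\Delta$. Item~2 then gives a
$(d+O(\lambda))$-strong $(a+O(\Delta),b+O(\Delta))$-model for $w$.
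\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{portions}]
Cut each portion into pieces of size $2^\beta$ and at most one smaller
piece. There are at most $2^\alpha$ pieces of each kind. A piece is
specified by the algorithm, by $\beta$ and by its number in the order of
appearance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{transfer}]
Let $p(w')=w$ and $p'(w)=w'$, where $p,p'$ are total programs of length at
most $\gamma$. The $p$-image of an $(a,b)$-model for $w'$ is an
$(a+O(\gamma),b)$-model for $w$. So $w$ has an $\eps$-strong
$(a+\delta+O(\gamma),b+\delta)$-model $M$. Then $p'(M)$ is a model for
$w'$ with the required parameters. To compute it from $w'$, apply $p$,
then the total program that maps $w$ to $M$, and then $p'$ to every
element of the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{late}]
Let $\theta$ be the maximal running time of a halting program of length
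less than $k$. It is computable from $u$. Conversely, $u$ is computable
from $k$ and any number that is at least $\theta$.

Call a program $q$ \emph{economical} if it prints a set $B$ with
$l(q)+\log|B|\le n-c_0\log n$. The sets printed by economical programs
have at most $(n+1)2^n/n^{c_0}$ elements altogether. So there are at most
$16(n+1)2^k/n^{c_0}$ strings $u'$ of length $k$ for which these sets cover
more than $1/16$ of $u'\bits^{n-k}$. Such strings can be enumerated given
$k,n,c_0$. Hence their complexity is at most
$k-c_0\log n+O(\log n+\log c_0)$. For large $c_0$ the string $u$ is not
among them.

Let $E$ be the part of $u\bits^{n-k}$ covered by the outputs of the
economical programs that halt within $\theta$ steps. It is computable from
$u$ and $n$ and has the required size. Let $x$ and $B$ be as in the
statement. Every shortest program for $B$ is economical, so it runs for
more than $\theta$ steps. Given $B$ and $C(B)$, we can find one such
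program and its running time. With $k$ this yields $u$. Thus
$C(u\cnd B)=O(\log k)$. By symmetry of information,
$$
C(B)\ge C(B,u)-O(\log k)\ge k+C(B\cnd u)-O(\log k).\qedhere
$$
\end{proof}

\end{document}
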